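# How Many Codes Does It Take to Test the Tests? The Exact Candidate Exponent of Polynomial-Budget Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

ACES (Sun et al., 2026) selects generated code by weighting unreliable tests, and its *expected* test scores give weights close to the oracle's. We ask how many candidates are needed before weights computed from data can match that oracle. We use the same conditional independence model, with each candidate correct with probability $\pi\to0$. The pool has $m$ tests, at most quasi-polynomial in $1/\pi$. It satisfies the ACES assumption on the average discriminative power $\bar\delta$ and contains $\ln^3(1/\pi)$ tests of constant discriminative power. The oracle then needs only $\pi^{-1-o(1)}$ candidates.

Suppose also that $m\bar\delta^2\ge\frac\lambda2\ln(1/\pi)$. For selectors that read the pass matrix through $\mathrm{poly}(n)$ bits of adaptively weighted votes, we prove that $n=\pi^{-\kappa(\lambda)+o(1)}$ candidates are necessary in the worst case and sufficient, where $\kappa(\lambda)=\max_{0\le t\le1}(1+t)(1-\lambda t)$. Under the ACES assumption alone, the exponent is 2. This lower bound is unconditional and uses pools with more tests than the bit budget. Under the planted clique hypothesis, the exponent of arbitrary polynomial-time selectors is also 2 at $\lambda=0$, and exceeds 1 exactly when $\lambda<1$. Finally, the closed-form variant ACES-C has exponent at least 2 for every $\lambda$: with 99% perfect tests, it can rank every incorrect code above every correct one.

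## 1 Introduction

Repeated sampling lets a language model solve problems on which it rarely succeeds (Brown et al., 2024). If each sample is correct with probability $\pi$, a reliable verifier needs about $1/\pi$ samples. Generated tests are unreliable, so the candidates have a second job: they are also the data from which the good tests must be recognized.

Sun et al. (2026) recognize good tests by leave-one-out AUC (LOO-AUC), the agreement between one test and the ranking produced by the others. Assuming that tests are informative on average, they prove a near-oracle guarantee for the population weights of their method ACES-C. They also propose an iterative variant, ACES-O. Population weights cannot be computed from a finite pass matrix, and the number of candidates needed to approach their performance is left open.

Could a better agreement statistic, or more iterations, match the oracle with about $1/\pi$ candidates? Let $\eta_i$ be the probability that code $i$ is correct given the other tests. The evidence about a held-out test is governed by $\sum_i\eta_i^2$, which is roughly $n\pi^2$ when the other tests are weak. Our central observation is that *iteration cannot make up for missing evidence*. If one strong test is indistinguishable from a coin, then a budget-limited sequence of weighted votes cannot exploit a small group of such tests hidden in a large pool. This holds even when the group would identify every correct code.

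We make three contributions.

- **Lower bounds.** We prove an unconditional bound for adaptive voting whose bit budget is somewhat smaller than the number of tests (Theorem 3). A second bound covers all polynomial-time selectors under the planted clique hypothesis (Theorem 5).
- **A matching algorithm.** Tail Audit compares held-out tests with the top of the ranking. It attains the first bound in polynomial time, without knowing any model parameter (Theorem 6).
- **Separations.** Exhaustive search attains the oracle's exponent (Proposition 7). ACES-C can need quadratically more candidates than the oracle on pools where majority voting is perfect (Theorem 9).

## 2 Theoretical Limits

We first fix the model and the class of selectors, and then state the two lower bounds.

### 2.1 Problem Setup

There are $n$ codes with independent labels $y_i\sim\mathrm{Ber}(\pi)$, where $y_i=1$ means correct. A *pool* is a list of $m$ tests with pass rates $(\alpha_j,\beta_j)$. Given the labels, the pass matrix $B\in\{0,1\}^{n\times m}$ has independent entries, and
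$$P(B_{ij}=1\mid y_i=1)=\alpha_j,\qquad P(B_{ij}=1\mid y_i=0)=\beta_j .$$
The *discriminative power* of test $j$ is $\delta_j=\alpha_j-\beta_j$, with average $\bar\delta$. A *selector* is given $B$ but not the pass rates, and returns $k$ codes. Its Pass@$k$ is the probability that one of them is correct.

All limits are taken as $\pi\to0$. Write $L=\ln(1/\pi)$ and $g=\lceil L^3\rceil$. Fix a constant $\theta\in(0,\frac12]$, and call a test *strong* if $\delta_j\ge\theta$.

**Definition 1 (Candidate Exponent).** For $\lambda\ge0$, let $\mathcal T_\lambda$ be the set of pools with $m\le e^{L^2}$ tests, at least $g$ of them strong, such that
$$\bar\delta>2\sqrt{\ln2/m}\qquad\text{and}\qquad m\bar\delta^2\ge\lambda L/2 .$$
The *candidate exponent* of a family of selectors is the infimum of those $a$ for which some member, given $n=\lceil\pi^{-a}\rceil$ codes, has Pass@1 tending to 1 uniformly over $\mathcal T_\lambda$.

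The first inequality is Assumption 4 of Sun et al., which we call the *ACES assumption*. The second strengthens it by bounding $m\bar\delta^2$, their signal-to-noise ratio for majority voting. Every exponent is at least 1, because a correct code must be present.

**Oracle baseline.** Let $w\ge0$ be fixed weights with $\sum_jw_j\delta_j>0$, and suppose a correct code is present. Theorem 2 of Sun et al. bounds the probability that the top code under the scores $\sum_jw_jB_{ij}$ is incorrect by
$$n\,e^{-R(w)/2},\qquad R(w)=\Big(\sum_jw_j\delta_j\Big)^2\Big/\sum_jw_j^2 .\tag{1}$$
On $\mathcal T_\lambda$, the oracle weights $w_j=\max(0,\delta_j)$ have $R(w)\ge\theta^2L^3$. By their Corollary 8, the population ACES-C weights retain a fraction at least $\frac14-o(1)$ of the oracle's $R$. Both therefore have exponent 1.

### 2.2 Vote-Based Selectors and the Main Bound

**Definition 2 (Vote-Based Selector).** A *vote* specifies functions $f_j:\{0,1\}^n\to\mathbb Z$ and returns $\sum_jf_j(B_{:,j})$. It costs $\log_2(1+2\sum_j\max|f_j|)$ bits. A *vote-based selector with budget $Q$* accesses $B$ only through adaptively chosen votes, of total cost at most $Q$ on every input. It may use randomness and unlimited computation. A budget is *polynomial* if it is at most $n^C$ for a constant $C$.

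Thus a test's weight may be any function of its own column and all earlier answers. The answers are exact sums over the observed matrix. The class includes the following methods.

- **ACES-C.** The $n$ row sums determine each test's weight from its own column, and $n$ further votes give the final scores. The budget is $O(n\log(mn))$.
- **ACES-O in fixed-point arithmetic.** A gradient step needs the current scores, the derivatives of the objective with respect to those scores, and two normalizing sums. Each is a sum over tests, so $T$ steps with $b$-bit summands cost $O(Tn(b+\log m))$.
- **Pairwise agreement.** The matrix $BB^\top$ takes $n^2$ votes. It determines the consensus sets of CodeT (Chen et al., 2023).

Define
$$\kappa(\lambda)=\max_{0\le t\le1}(1+t)(1-\lambda t)=\begin{cases}2-2\lambda,&0\le\lambda\le1/3,\\ (1+\lambda)^2/(4\lambda),&1/3\le\lambda\le1,\\ 1,&\lambda\ge1.\end{cases}$$

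**Theorem 3 (Vote Lower Bound).** *Fix $\lambda\ge0$, $a<\kappa(\lambda)$ and $k\ge1$. Let $n\le\lceil\pi^{-a}\rceil$ and $L^{11}\le m\le e^{L^2}$. Every vote-based selector with budget at most $m/L^{11}$ has Pass@$k=o(1)$ on some pool in $\mathcal T_\lambda$ with $m$ tests.*

Appendix A.2 gives the proof. In particular, every polynomial budget is defeated by a pool of polynomial size. The hard pools contain no misleading tests, and their strong tests never reject correct code.

### 2.3 Beyond Votes: Polynomial-Time Selectors

An arbitrary efficient selector can read all of $B$, so we need a complexity assumption. Let $\mathcal G(N,\rho)$ be the following random graph on $N$ vertices. Each vertex is marked independently with probability $\rho$. All marked pairs are joined, and every other pair is joined independently with probability $\frac12$.

**Assumption 4 (Planted Clique).** For every fixed $\gamma\in(0,\frac12)$, no randomized polynomial-time algorithm distinguishes $\mathcal G(N,N^{-1/2-\gamma})$ from $\mathcal G(N,0)$ with error tending to zero.

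This is the standard hypothesis with a binomially distributed clique size. See Jerrum (1992) for the problem and Hirahara and Shimizu (2024) for equivalences among its variants.

**Theorem 5 (Polynomial-Time Lower Bound).** *Suppose Assumption 4 holds. Fix $0\le\lambda<1$ and $0<a<1+(1-\sqrt\lambda)^2$, and let $n=\lceil\pi^{-a}\rceil$. Every randomized selector running in time $\mathrm{poly}(n,m)$ satisfies*
$$\liminf_{\pi\to0}\ \inf_{\mathcal T_\lambda}\ \text{Pass@}1=0 .$$

Appendix A.3 gives the reduction.

## 3 Tail Audit: Attaining the Bound

LOO-AUC averages over the entire ranking. When correct codes are rare, almost all of that ranking consists of incorrect codes in random order. Tail Audit instead looks for an upper part of the ranking on which several held-out tests behave unusually.

Such an upper part may be uninformative if correct codes have much less variable scores than incorrect ones. In that case $\sum_j\delta_j^2$ must be large, and correct codes can be recognized by their agreement with each other. The algorithm checks for this first.

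**Algorithm 1 (Tail Audit).** Reserve codes 1 and 2 as references. Split the other codes into sets $I$ and $I'$, each of size at least $n/3$. Put $\tau=\sqrt{6m\ln n}$ and $h=\lceil(\ln n)^{3/2}\rceil$.

1. **Pair check.** For distinct $i,i'\ge3$, compute $G_{ii'}=\sum_j(B_{ij}-B_{1j})(B_{i'j}-B_{2j})$. If some $G_{ii'}>\tau$, return $i$.
2. **Rank.** Put each test in an audit set $\mathcal A$ independently with probability $1/\ln n$. If $|\mathcal A|<h$, return any code. Let $S_i=\sum_{j\notin\mathcal A}B_{ij}$. A *tail* is a nonempty set of the form $U=\{i\in I:S_i\ge x\}$.
3. **Audit.** Let $\hat p_j$ be the pass rate of test $j$ on $I$. For each tail $U$ and each $j\in\mathcal A$, compute
$$z_{j,U}=|U|^{-1/2}\sum_{i\in U}(B_{ij}-\hat p_j).$$
Let $\zeta_U$ be the $h$-th largest of the values $|z_{j,U}|$, and let $\hat U$ maximize $\zeta_U$.
4. **Vote.** Set $w_j=\operatorname{sgn}z_{j,\hat U}$ for the audit tests with $|z_{j,\hat U}|\ge\zeta_{\hat U}$, and $w_j=0$ for all other tests. Return the $i\in I'$ that maximizes $|V_i|$, where $V_i=\sum_jw_j(B_{ij}-B_{1j})$.

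**Theorem 6 (Matching Upper Bound).** *Fix $\lambda\ge0$ and $a>\kappa(\lambda)$, and let $n=\lceil\pi^{-a}\rceil$. Tail Audit has Pass@1 tending to 1 uniformly over $\mathcal T_\lambda$. It uses $O(n^2m)$ arithmetic operations and can be run as a vote-based selector with budget $O(n^2\log m)$.*

Appendix A.4 contains the analysis. Unlike ACES, the algorithm allows negative weights, as does the lower bound.

## 4 Analysis

### 4.1 Main Comparison

Without a limit on time or budget, the pass matrix contains enough information to match the oracle's exponent.

**Proposition 7 (Exhaustive Search).** *For every $\lambda\ge0$, unrestricted selectors have candidate exponent 1.*

*Proof.* Fix $a>1$. Choose disjoint sets of codes $I_0,I,I'$ with $|I_0|=g$ and $|I|,|I'|\ge n/3$. With probability $1-o(1)$, the set $I_0$ contains no correct code, while $I$ and $I'$ each contain at least $g$. Condition on such labels.

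Over all sets $U\subset I$ and $T\subset[m]$ of size $g$, maximize
$$F(U,T)=\sum_{j\in T}\Big(\sum_{i\in U}B_{ij}-\sum_{i\in I_0}B_{ij}\Big).$$
Its mean is $(\sum_{i\in U}y_i)(\sum_{j\in T}\delta_j)$, which is at least $\theta g^2$ for some pair. By Hoeffding's inequality, a deviation larger than $\theta g^2/4$ has probability at most $2e^{-\theta^2g^2/16}$. There are at most $(nm)^g=e^{o(g^2)}$ pairs.

With probability $1-o(1)$, the maximizer therefore has mean at least $\theta g^2/2$, so $\sum_{j\in T}\delta_j\ge\theta g/2$. Equal weights on $T$ then have $R(w)\ge\theta^2g/4$. Apply (1) to the unused codes $I'$. ∎

**Corollary 8 (Exact Exponent).** *For every $\lambda\ge0$, vote-based selectors with polynomial budget have candidate exponent $\kappa(\lambda)$.*

*Proof.* For budget $n^C$, apply Theorem 3 with $m=\lceil n^CL^{11}\rceil$. The budget in Theorem 6 is polynomial because $\ln m\le L^2$. ∎

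**Table 1:** Candidate exponents on $\mathcal T_\lambda$.

| Selector | $\lambda=0$ | $0<\lambda<1$ | $\lambda\ge1$ |
|---|---|---|---|
| Oracle or population ACES-C weights | 1 | 1 | 1 |
| Exhaustive search | 1 | 1 | 1 |
| **Polynomial-budget votes** | **2** | $\boldsymbol{\kappa(\lambda)}$ | **1** |
| Polynomial time, under Assumption 4 | 2 | between $1+(1-\sqrt\lambda)^2$ and $\kappa(\lambda)$ | 1 |
| ACES-C (Theorem 9) | $\ge2$ | $\ge2$ | $\ge2$ |

For polynomial-budget votes to reach the oracle's exponent, the ACES assumption $m\bar\delta^2>4\ln2$ must thus be raised to about $\frac12\ln(1/\pi)$. For $\frac13\le\lambda<1$, majority voting already attains $\kappa(\lambda)$ on the pools of Theorem 3 (see the end of Appendix A.4). On those pools, reweighting within the budget gains nothing in the exponent.

### 4.2 A Nearly Perfect Pool That Defeats ACES-C

Let $\text{LOO-AUC}_j$ be the AUC of the row sums without test $j$, with column $j$ as the labels. ACES-C uses the weights
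$$w_j=\max\big(0,\text{LOO-AUC}_j-\tfrac12\big)\,p_j(1-p_j),$$
where $p_j$ is the empirical pass rate. Constant columns are discarded.

**Theorem 9 (Reversal by ACES-C).** *Fix $\phi\in(0,\frac13]$ and $1<a<2$. Let $n=\lceil\pi^{-a}\rceil$ and $m=n^5$. Take $\lceil\phi m\rceil$ tests with $(\alpha_j,\beta_j)=(0,\frac12)$, and let all other tests be perfect, with $(\alpha_j,\beta_j)=(1,0)$. For every fixed $\lambda$, this pool lies in $\mathcal T_\lambda$ once $\pi$ is small. With probability tending to 1, correct codes exist and:*

1. *majority voting ranks every correct code above every incorrect code;*
2. *ACES-C ranks every incorrect code above every correct code.*

Appendix A.5 gives the calculation. A perfect test receives weight about $\pi/2$. The score of a misleading test has negative mean but fluctuates on the scale $n^{-1/2}$, and clipping keeps the positive fluctuations. These dominate when $n\pi^2\to0$. The example is consistent with the theorems of Sun et al., which take expectations before clipping.

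## 5 Related Work

**Code selection and noisy annotators.** The model, LOO-AUC and the oracle benchmark are those of Sun et al. (2026). Their ACES-O implementation pre-filters codes by majority vote, which suggested our use of tails. The pair check follows the agreement principle of CodeT (Chen et al., 2023). Menet et al. (2026) compare the signal-to-noise ratios of several selection heuristics. The model is also the binary model of Dawid and Skene (1979), and Li et al. (2013) bound the labeling error of one reweighting step in its symmetric case. We know of no earlier determination of the number of candidates that adaptive voting needs to find one member of a rare class.

**Sparse mixtures.** The curve $\kappa$ is a reparametrization of the detection boundary of Ingster (1997) and Donoho and Jin (2004), with sparsity $n^{-1/a}$ and mean shift $\sqrt{2(\lambda/a)\ln n}$. Scanning tails is the idea behind higher criticism, and our moment and tail calculations follow that literature. Jin et al. (2017) find the same boundary in the phase transition of one clustering procedure based on screening. Arias-Castro and Wang (2017) study the weakness of classical rank tests against sparse alternatives. What we add is that this boundary limits *selection* by every polynomial-budget voting scheme, and is attainable over heterogeneous pools.

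**Planted structure.** Feldman et al. (2017) prove statistical-query bounds for planted bicliques, where answers may be adversarially perturbed. Rashtchian et al. (2021) bound linear sketches by simulating them with communication protocols, an idea we also use. Garg et al. (2026) prove memory bounds. These results have no analogue of the majority-vote signal $\lambda$. Our one-sided rectangle argument is in the style of Razborov (1992). Using adjacency rows as samples goes back to Berthet and Rigollet (2013). Brennan and Bresler (2020) introduce stronger hypotheses with non-uniform priors on the clique, whereas Theorem 5 needs only the uniform one.

## 6 Conclusion

When correct code is rare, learning which tests to trust can take far more candidates than finding a correct code with known weights. On the pools $\mathcal T_\lambda$, polynomial-budget voting has candidate exponent exactly $\kappa(\lambda)$. Under the ACES assumption this squares the oracle's requirement, and under the planted clique hypothesis no polynomial-time selector avoids that cost.

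These results are asymptotic and worst-case, so they do not predict benchmark performance. Theorem 3 says nothing about budgets above $m/L^{11}$. For $0<\lambda<1$, we only bracket the exponent of general polynomial-time selectors, and whether it equals $\kappa(\lambda)$ remains open.

## Appendix A: Proofs

### A.1 Proof Preliminaries

**Standard tools.** We use the inequalities of Hoeffding, Bernstein and Pinsker, and two further facts.

- *Moderate deviations* (Kolmogorov's exponential bounds; Stout, 1974, Theorem 5.2.2). Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, with variance $\sigma^2$. If $z\to\infty$ and $z/\sigma\to0$, then $\ln P(X\ge z\sigma)=-(1+o(1))z^2/2$.
- *Khintchine's inequality.* For independent uniform signs $\varepsilon_i$, we have $E|\sum_ir_i\varepsilon_i|\ge\|r\|_2/\sqrt3$.

"With high probability" means with probability $1-o(1)$.

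**Hard pools.** The classes $\mathcal T_\lambda$ shrink as $\lambda$ grows, and both lower bounds are continuous in $\lambda$. In proving them, we may therefore assume $\lambda>0$.

Designate at most $m/L$ tests as *slots*. Each slot is either a *coin*, with rates $(\frac12,\frac12)$, or a strong test with rates $(1,\frac12)$. The other $m_0$ tests are *weak*, with rates
$$(\tfrac12+\epsilon,\tfrac12),\qquad \epsilon=\sqrt{\lambda Lm/2}\,\big/\,m_0 .$$
Then $m\bar\delta\ge\sqrt{\lambda Lm/2}$. For small $\pi$, the pool lies in $\mathcal T_\lambda$ whenever $m\le e^{L^2}$ and at least $g$ slots are strong. Also $\epsilon\to0$ and $m_0\epsilon^2=(1+o(1))\lambda L/2$.

Let $H$ be the submatrix of weak tests, with rows $H_i$, and put $\eta_i=P(y_i=1\mid H_i)$. Given $H$, the labels are independent $\mathrm{Ber}(\eta_i)$ variables.

**Lemma 10 (Posterior Moments).** *For every fixed $t\ge0$,*
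$$E[\eta_i^t\mid y_i=1]\le\pi^{\,t-\lambda t(1+t)-o(1)}.$$
*Consequently $E\eta_i^2\le\pi^{\kappa(\lambda)-o(1)}$.*

*Proof.* Let $\Lambda$ be the likelihood ratio of $H_i$ for $y_i=1$ against $y_i=0$. Then $\eta_i=\pi\Lambda/(1-\pi+\pi\Lambda)\le2\pi\Lambda$, and
$$E[\Lambda^t\mid y_i=1]=\Big(\frac{(1+2\epsilon)^{1+t}+(1-2\epsilon)^{1+t}}2\Big)^{m_0}=\big(1+2t(1+t)\epsilon^2+O(\epsilon^4)\big)^{m_0}\le\pi^{-\lambda t(1+t)-o(1)} .$$
For $t\in[0,1]$ we have $E\eta_i^2=E[y_i\eta_i]\le\pi E[\eta_i^t\mid y_i=1]$. Optimizing over $t$ gives the second claim. ∎

### A.2 Proof of Theorem 3 (Vote Lower Bound)

Arrange the slots in $g$ blocks of size $s=\lfloor m/(gL)\rfloor$. Independently in each block, make one uniformly random slot strong. We show that, averaged over this choice,
$$\text{Pass@}k\le(g+\sqrt k)\sqrt{nE\eta_1^2}+g\sqrt{Q/s}.\tag{2}$$
The first term is $o(1)$ by Lemma 10. The second is $O(L^{-1/2})$ when $Q\le m/L^{11}$. Some pool does no better than the average, so (2) proves the theorem.

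**Step I: Transcripts are rectangles.** Condition on $H$ and on the selector's random seed. Let $X^p$ be the submatrix of block $p$. For every vote, record its $g$ partial sums over the blocks, and call the whole record $\omega$. It determines all answers, all later votes and the output.

A vote of cost $c$ has at most $2^{gc}$ possible records, so there are at most $2^{gQ}$ transcripts. Once $\omega$ is fixed, the votes are fixed, and each recorded sum constrains a single block. The inputs that produce $\omega$ therefore form a product set $A_1\times\dots\times A_g$.

Let $P_\varnothing$ be the law under which all slots are coins. Let $P_y$ be the true law of the slots given the labels $y$. The blocks are independent under both.

**Step II: The likelihood ratio involves only single columns.** Write $\langle\cdot\rangle$ for the uniform average over $x\in\{0,1\}^n$. For a density $\nu$ with respect to the uniform law, write $\mathrm{TV}(\nu)=\langle(1-\nu)_+\rangle$ for its total variation distance from that law.

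A strong column has density $d_y(x)=\prod_{i:y_i=1}2x_i$. Let $\nu_p$ be the density of a uniformly chosen column of $X^p$ under $P_\varnothing(\cdot\mid X^p\in A_p)$. It depends on $\omega$ but not on $y$. Averaging over the position of the strong slot gives
$$\frac{P_y(\omega)}{P_\varnothing(\omega)}=\prod_{p=1}^g\langle d_y\nu_p\rangle .$$
Nonnegative numbers $b_p$ satisfy $(1-\prod_pb_p)_+\le\sum_p(1-b_p)_+$. Since $\langle d_y\rangle=1$, we also have $1-\langle d_y\nu_p\rangle\le\langle d_y(1-\nu_p)_+\rangle$. Hence the total variation distance $\Delta_y$ between the laws of $\omega$ under $P_y$ and $P_\varnothing$ satisfies
$$\Delta_y=E_\varnothing\Big(1-\prod_p\langle d_y\nu_p\rangle\Big)_+\le E_\varnothing\sum_p\langle d_y(1-\nu_p)_+\rangle .$$
The right side is linear in $d_y$, although all blocks share the same labels. We can therefore average over $y$. With $\bar d=E[d_y\mid H]$, and because $0\le(1-\nu_p)_+\le1$,
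$$E[\Delta_y\mid H]\le g\,\mathrm{TV}(\bar d)+E_\varnothing\sum_p\mathrm{TV}(\nu_p).\tag{3}$$

**Step III: Both terms are small.** Under $\bar d$, the coordinates are independent $\mathrm{Ber}(\frac{1+\eta_i}2)$ variables. Coordinate $i$ has $\chi^2$-divergence $\eta_i^2$ from a fair coin. So the relative entropy of $\bar d$ is at most $\|\eta\|_2^2$, and Pinsker's inequality gives $\mathrm{TV}(\bar d)\le\|\eta\|_2$.

Conditioning the uniform law of $X^p$ on $A_p$ produces relative entropy $\ln(1/P_\varnothing(A_p))$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. By convexity, $\nu_p$ thus has relative entropy at most $s^{-1}\ln(1/P_\varnothing(A_p))$. Moreover,
$$E_\varnothing\sum_p\ln\frac1{P_\varnothing(A_p)}=E_\varnothing\ln\frac1{P_\varnothing(\omega)}\le gQ\ln2 .$$
Pinsker's inequality and Cauchy–Schwarz now bound the last term of (3) by $g\sqrt{Q/s}$.

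**Combining.** If the transcript is drawn from $P_\varnothing$, the output is independent of $y$ given $H$. Its success probability is then at most the sum of the $k$ largest $\eta_i$, which is at most $\sqrt k\,\|\eta\|_2$. The true success probability exceeds this by at most (3). Averaging over $H$ and the seed, with $E\|\eta\|_2\le\sqrt{nE\eta_1^2}$, gives (2). ∎

### A.3 Proof of Theorem 5 (Polynomial-Time Lower Bound)

Suppose a polynomial-time selector has Pass@1 at least $c>0$ on $\mathcal T_\lambda$ for all small $\pi$. We use it to detect a planted clique. Rounding the probabilities below to polynomially many bits has a negligible effect.

**Step I: Parameters.** Choose $v$ with $\max(0,a-1)<v<(1-\sqrt\lambda)^2$, and put $b=1-\lambda-2\sqrt{\lambda v}$. Since $(\sqrt v+\sqrt\lambda)^2<1$, we have $b>v$. Given $N$, define $\pi$ and $\rho$ by
$$N=\pi^{-(v+b)},\qquad\rho=\pi^b=N^{-b/(v+b)} .$$
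The exponent $b/(v+b)$ lies in $(\frac12,1)$, so Assumption 4 applies to $\mathcal G(N,\rho)$. Markov's inequality and Lemma 10 with $t=\sqrt{v/\lambda}$ give
$$P(\eta_i>\rho\mid y_i=1)\le\pi^{\,t(1-b)-\lambda t(1+t)-o(1)}=\pi^{v-o(1)} .\tag{4}$$

**Step II: Building codes from vertices.** Use $\lfloor N/2\rfloor$ vertices as slots, and take $m=\lceil LN\rceil$ tests in all. The other vertices form a supply. To create code $i$, draw $H_i$ from its marginal law and compute $\eta_i$. With probability $\min(1,\eta_i/\rho)$, take the next unused supply vertex and use its adjacencies to the slots as the remaining entries of the row. Otherwise fill those entries with fair coins.

Suppose the graph is drawn from $\mathcal G(N,\rho)$, and condition on the marks of the slots. With high probability at least $g$ slots are marked, because $N\rho=\pi^{-v}$. Treating marked slots as strong then defines a hard pool in $\mathcal T_\lambda$. Call a code correct if it came from a marked vertex.

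For the moment, regard the supply as unlimited. The codes are then independent. Given $H_i$, code $i$ is correct with probability $\min(\eta_i,\rho)$. Given also its label, its slot entries have exactly the law prescribed by the pool. By (4), the total variation distance between a batch of $n$ labeled codes and the model is at most
$$nE(\eta_i-\rho)_+\le n\pi\,P(\eta_i>\rho\mid y_i=1)=o(1).$$
So on each batch, the selector returns a marked vertex with probability at least $c/2$.

**Step III: Detection.** Run $r=\lceil(20/c)\ln N\rceil$ independent batches. They use at most $rn\pi/\rho=o(N)$ supply vertices in expectation, so the real supply suffices with high probability. Reject if it runs out.

Accept if the returned vertices contain a clique of size $\lceil3\log_2N\rceil$. Checking all subsets takes polynomial time, since $2^r=\mathrm{poly}(N)$. In the planted case, the number of returned marked vertices dominates a binomial variable with mean at least $10\ln N$, so we accept with high probability. With high probability, $\mathcal G(N,0)$ has no clique of that size at all. This contradicts Assumption 4. ∎

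### A.4 Proof of Theorem 6 (Matching Upper Bound)

We argue along an arbitrary sequence of pools in $\mathcal T_\lambda$, which gives uniformity. Note that $m\ge L^3$ and $a>1$. With high probability, $y_1=y_2=0$ and both $I$ and $I'$ contain correct codes.

**Step I: The pair check.** Given such labels, $G_{ii'}$ is a sum of $m$ independent terms in $[-1,1]$, with mean $y_iy_{i'}\|\delta\|_2^2$. By Hoeffding's inequality, all the $G_{ii'}$ are within $\tau$ of their means with probability at least $1-2/n$. On this event, any code returned by the pair check is correct, and some code is returned if $\|\delta\|_2^2>2\tau$.

It remains to show that, when $\|\delta\|_2^2\le2\tau$, the other three stages succeed with high probability if run regardless of the pair check.

**Step II: A separating threshold.** The sum $D=\sum_{j\notin\mathcal A}\delta_j$ has mean $(1-1/\ln n)m\bar\delta$ and variance at most $m/\ln n$. Since $(m\bar\delta)^2>4m\ln2$, Chebyshev's inequality gives $D\ge(1-o(1))m\bar\delta$ with high probability. Since $g/\ln n\gg h$, the set $\mathcal A$ also contains at least $h$ strong tests with high probability. Fix such an $\mathcal A$.

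Let $\mu_y$ and $\sigma_y^2$ be the mean and variance of $S_i$ given $y_i=y$. Then $\mu_1-\mu_0=D$, $\sigma_y^2\le m/4$, and
$$|\sigma_1^2-\sigma_0^2|\le\sum_j|\delta_j|\le\sqrt{2m\tau}=o(m).\tag{5}$$
We claim that there are a constant $c>0$ and a threshold $x$ such that the probabilities $u_y=P(S_i\ge x\mid y_i=y)$ satisfy
$$u_0\le u_1/2,\qquad n\pi u_1\ge\pi^{-c},\qquad n\pi^2u_1^2\ge\pi^{-c}u_0 .\tag{6}$$

*Case 1: $a>2$.* Take $x=\mu_0+D/2$. Hoeffding's inequality bounds both $u_0$ and $1-u_1$ by $e^{-D^2/(2m)}\le\frac14+o(1)$. This gives (6).

In the other cases $a\le2$, which forces $\lambda>0$.

*Case 2: $\sigma_0^2\le\lambda m/32$.* Let $D_0=\min(D,\sqrt{\lambda Lm/2})$. Then $D_0^2=(1-o(1))\lambda Lm/2$ and $D_0=o(m)$. Take $x=\mu_0+D_0/2$. Hoeffding's inequality gives $u_1\to1$, and Bernstein's inequality gives
$$u_0\le\exp\Big(-\frac{D_0^2/4}{2\sigma_0^2+D_0/3}\Big)\le\pi^{2-o(1)} .$$
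Since $a>1$, (6) follows.

*Case 3: $\sigma_0^2>\lambda m/32$.* By (5), $\sigma_1/\sigma_0\to1$. Also $\sqrt L/\sigma_0\to0$. For a constant $v>0$, take $x=\mu_1+\sigma_1\sqrt{2vL}$. Because $\sigma_0\le\sqrt m/2$,
$$(x-\mu_0)/\sigma_0\ge(1-o(1))(\sqrt\lambda+\sqrt v)\sqrt{2L}.$$
The moderate deviation estimate and monotonicity of tail probabilities give
$$u_1=\pi^{v+o(1)},\qquad u_0\le\pi^{(\sqrt\lambda+\sqrt v)^2-o(1)} .\tag{7}$$
Thus (6) holds if both $1+v$ and $2+2v-(\sqrt\lambda+\sqrt v)^2$ are less than $a$. We choose $v$ as follows.

- If $\lambda\le\frac13$, take $v=\lambda$. The two quantities are $1+\lambda$ and $2-2\lambda$, both at most $\kappa(\lambda)$.
- If $\frac13<\lambda<1$, take $v=(1-\lambda)^2/(4\lambda)$. Both quantities equal $\kappa(\lambda)$.
- If $\lambda\ge1$, take $v=(a-1)/2$. Both quantities are at most $1+v<a$.

**Step III: An enriched tail.** Let $\hat\pi$ be the fraction of correct codes in $I$, and define
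$$e_U=|U|^{-1/2}\sum_{i\in U}(y_i-\hat\pi),\qquad e^*=\max_U|e_U| .$$
For the tail at the threshold in (6), the counts $\sum_{i\in U}y_i$, $|U|$ and $|I|\hat\pi$ are binomial with means tending to infinity. With high probability, each is $1+o(1)$ times its mean. The mean of $|U|$ is at most $|I|(\pi u_1+u_0)\le|I|(\frac12+\pi)u_1$. Hence $\sum_{i\in U}(y_i-\hat\pi)\ge|I|\pi u_1/3$, and
$$(e^*)^2=\Omega\Big(\frac{n\pi^2u_1^2}{\pi u_1+u_0}\Big)=\Omega(\pi^{-c}).$$

**Step IV: The audit.** Condition also on the labels and on the columns outside $\mathcal A$. This fixes the tails, of which there are at most $n$. Write
$$z_{j,U}=\sum_{i\in I}\gamma_iB_{ij},\qquad\gamma_i=|U|^{-1/2}\big(\mathbf 1[i\in U]-|U|/|I|\big).$$
Then $\sum_i\gamma_i=0$ and $\sum_i\gamma_i^2\le1$, and $z_{j,U}$ has mean $\delta_je_U$. Put $\xi=\sqrt{\ln(mn)}$, so that $\xi=O(L)=o(e^*)$. By Hoeffding's inequality and a union bound, $|z_{j,U}-\delta_je_U|\le\xi$ for all $j\in\mathcal A$ and all tails, with probability at least $1-2/(mn)$.

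At the tail attaining $e^*$, every strong audit test has $|z_{j,U}|\ge\theta e^*-\xi$. Therefore $\zeta_{\hat U}\ge\theta e^*-\xi$, and every test with $w_j\neq0$ satisfies
$$|\delta_je_{\hat U}|\ge\theta e^*-2\xi\ge\theta e^*/2>\xi .$$
It follows that $|\delta_j|\ge\theta/2$ and $w_j=\operatorname{sgn}(\delta_je_{\hat U})$. If $h'\ge h$ tests have nonzero weight, then $|\sum_jw_j\delta_j|\ge\theta h'/2$.

**Step V: The final vote.** Given the labels, $w$ depends only on $\mathcal A$ and the rows in $I$. For $i\in I'$, the variable $V_i$ is thus conditionally a sum of $h'$ independent terms in $[-1,1]$, with mean $y_i\sum_jw_j\delta_j$. It deviates by at least $\theta h'/4$ with probability at most $2e^{-\theta^2h'/32}=o(1/n)$. With high probability, every correct code in $I'$ has $|V_i|>\theta h'/4$ and every incorrect one has $|V_i|<\theta h'/4$. The returned code is then correct.

**Cost.** The pair check takes at most $n^2$ votes, and the scores $S_i$ and $V_i$ take $O(n)$. The number $|I|\sqrt{|U|}\,z_{j,U}$ is an integer of absolute value at most $n^2$, so binary search finds each $\zeta_U$ with $O(\log n)$ counting votes. Every vote costs $O(\log m)$ bits. Direct computation takes $O(n^2m)$ operations. ∎

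**Remark (majority voting on the hard pools).** For the pools of Appendix A.2, both variances of the full row sum are $(1+o(1))m/4$, so (7) holds for that sum. If $\frac13\le\lambda<1$ and $a>\kappa(\lambda)$, then $(\sqrt\lambda+\sqrt{a-1})^2>a$. Taking $v$ slightly below $a-1$ gives $n\pi u_1\to\infty$ and $nu_0\to0$. With high probability, some correct code reaches the threshold and no incorrect code does, so majority voting succeeds.

### A.5 Proof of Theorem 9 (Reversal by ACES-C)

Let $m'=\lceil\phi m\rceil$. The average discriminative power tends to $1-3\phi/2\ge\frac12$, so the pool eventually lies in $\mathcal T_\lambda$. Let $n^+$ and $n^-$ count the correct and incorrect codes. Since $1<a<2$, with high probability $1\le n^+\le2n\pi=o(\sqrt n)$. Condition on such labels.

**Step I: All leave-one-out rankings agree.** Let $S_i$ be the full row sum. Correct codes have identical rows, with $S_i=m-m'\ge m'+2$. Incorrect codes have independent $\mathrm{Bin}(m',\frac12)$ sums. This proves the claim about majority voting.

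The probability that some two incorrect codes have sums within 1 of each other is $O(n^2/\sqrt m)=o(1)$. Outside this event, removing one test changes no comparison between codes.

**Step II: The weights.** Put $r_i=\sum_{i'}\operatorname{sgn}(S_i-S_{i'})$. Correct codes have $r_i=n^-$. On the incorrect codes, $r$ is an arrangement of $\{2\ell-n-1:1\le\ell\le n^-\}$, whose sum is $-n^+n^-$. By Step I,
$$2n^2\big(\text{LOO-AUC}_j-\tfrac12\big)p_j(1-p_j)=\sum_{i,i'}B_{ij}(1-B_{i'j})\operatorname{sgn}(S_i-S_{i'})=r^\top B_{:,j},$$
because the terms $B_{ij}B_{i'j}$ cancel by antisymmetry. Up to a common factor, ACES-C therefore gives code $i$ the score $\sum_j(r^\top B_{:,j})_+B_{ij}$. Each correct code scores
$$(m-m')\,n^+n^-=o(mn^{3/2}).$$

**Step III: Scores of incorrect codes.** Fix an incorrect code $i$ and any deterministic arrangement $r$. Let $X$ be the column of a misleading test, which is zero on correct codes and uniform on the others. Given $X_i=1$,
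$$r^\top X=\frac{r_i-n^+n^-}2+Z,\qquad Z=\frac12\sum_{i'\ne i,\ y_{i'}=0}r_{i'}\varepsilon_{i'},$$
with independent uniform signs $\varepsilon_{i'}$. The first term is $o(n^{3/2})$. The squares $r_{i'}^2$ in $Z$ sum to $(\frac13-o(1))n^3$, so Khintchine's inequality gives $EZ_+=\frac12E|Z|\ge(\frac1{12}-o(1))n^{3/2}$. Since $P(X_i=1)=\frac12$, for small $\pi$ we obtain
$$E\big[(r^\top X)_+X_i\big]\ge n^{3/2}/25 .$$
This variable lies in $[0,n^2]$. By Hoeffding's inequality, its average over the $m'$ misleading tests falls below $n^{3/2}/50$ with probability at most $e^{-m'/(1250n)}$.

As $m'\ge\phi n^5$, a union bound covers all of the at most $n\cdot n!$ pairs $(i,r)$, including the arrangement determined by the data. With high probability, every incorrect code thus scores at least $\phi mn^{3/2}/50$, which exceeds the score of every correct code. ∎
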